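# Two Labels for Each Missing Rank: Learning Sequence Taggers from Partial Annotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral algorithm of Recasens and Quattoni learns an $m$-state tagger over continuous inputs from statistics that involve one label at a time. It assumes that a matrix $H_2$ of input statistics has rank $m$. We determine how much annotation is needed when the rank is $m-d$. For stationary taggers, $2d+1$ labels per sequence identify the model, and in the worst case $2d$ do not, however they are placed. Now let there be $k$ whitened input features, and let each label be revealed with probability $p$. Assume that $d$ is fixed, that densities are bounded, and that the top $m-d$ singular values of $H_2$ are bounded below. Then the sample complexity is $k/p^{2d+1}$, up to factors polynomial in $\log k$ and the remaining parameters. Up to such factors, a polynomial-time spectral algorithm achieves $k/p^{2d+1}+(\sqrt k/p)^{d+1}$. For $p\ge k^{-O(1)}$, the noisy XOR conjecture makes the second term essentially necessary for polynomial time.

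## 1 Introduction

A sequence tagger assigns a discrete label to each position of an input sequence. In applications such as gesture recognition the inputs are continuous and plentiful, while labels are expensive and often cover only some positions. It therefore matters how many labels a learner must see together.

Recasens and Quattoni [14] introduced the continuous weighted finite-state sequence tagger (CWFST), whose transition matrices are linear in $k$ features of the input. Their spectral algorithm uses very little annotation. It obtains the state space from a matrix $H_2$ of unlabeled input pairs, and the operators from triples in which only the middle position is labeled. It requires the rank of $H_2$ to equal the number of states $m$. They remark that higher order expectations can relax this requirement, and that sample bounds linear in $k$ should be provable.

The requirement fails whenever part of the state is invisible in the inputs. In the mixture model that motivates [14], for example, $H_2$ has rank one. We show that in the worst case no amount of unlabeled context can replace the missing rank. Each missing dimension costs exactly two more labels per sequence.

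Write $m-d$ for the rank, and let each label be revealed with probability $p$. Our contributions, all for stationary taggers, are:

1. We prove that $2d+1$ labels per sequence suffice for identification and are necessary in the worst case.
2. We prove that the sample complexity is of order $k/p^{2d+1}$. The lower bound is unconditional.
3. We give a polynomial-time spectral algorithm whose sample size is of order $k/p^{2d+1}+(\sqrt k/p)^{d+1}$. This is optimal when $d\le1$ or $p\le k^{-(d-1)/(2d)}$. In the remaining range its exponent of $k$ is optimal for polynomial time if noisy XOR is hard.

Results 2 and 3 hold for fixed $d$ under the assumptions of Section 2.2, up to factors polynomial in $\log k$ and the other parameters, including $m$. They assume nothing about the conditioning of the $d$ missing directions.

## 2 Models for Partially Annotated Sequences

### 2.1 Preliminary: Continuous Sequence Taggers

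Let $\mathcal X$ be an input space with a reference probability measure $\mu$, and let $\Sigma$ be a finite label set. Give $\mathcal Z=\mathcal X\times\Sigma$ the product of $\mu$ and the uniform measure. All integrals and densities refer to products of these measures.

We are given features $\phi_1=1,\phi_2,\dots,\phi_k$ that are orthonormal in $L^2(\mu)$. Features with known first and second moments can be put in this form by whitening. A CWFST with $m$ states computes

$$f(z_1\cdots z_t)=\alpha_1^\top A(z_1)\cdots A(z_t)\,\alpha_\infty,\qquad A(a,\sigma)=\sum_{l=1}^k\phi_l(a)\,O_l^\sigma, \tag{1}$$

where $O_l^\sigma\in\mathbb R^{m\times m}$. Weights may be negative. For a word $w$, $A(w)$ is the product of the matrices of its letters.

The tagger is *stationary* if $f\ge0$, $\alpha_1^\top\alpha_\infty=1$, and $\bar A=\int A(z)\,dz$ satisfies $\alpha_1^\top\bar A=\alpha_1^\top$ and $\bar A\alpha_\infty=\alpha_\infty$. Then $f$ is a probability density on every $\mathcal Z^t$.

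We treat an unlabeled input $a$ as a letter with matrix $A(a)=|\Sigma|^{-1}\sum_\sigma A(a,\sigma)$. Equation (1) then also gives the density of a partially labeled word.

We write $s_i(\cdot)$ for singular values, $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. A function that is multilinear in the features is identified with its coefficient tensor in an orthonormal basis, so that its $L^2$ norm is a Frobenius norm.

### 2.2 Learning from Partial Annotation

As in [14], let $H_2(i,j)=\mathbb E[\phi_i(x_1)\phi_j(x_2)]$. The *input rank* is the rank of $(f(uv))_{u,v\in\mathcal X^*}$. It lies between $\operatorname{rank}(H_2)$ and $m$.

For $1\le r\le m$, $0<\gamma\le1$ and $B\ge2$, let $\mathcal C(m,r,\gamma,B)$ be the class of stationary CWFSTs with at most $m$ states such that

$$s_r(H_2)\ge\gamma\qquad\text{and}\qquad f\le B^t\ \text{ on }\mathcal Z^t\text{ for all }t .$$

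Throughout, $d=m-r$. Since $H_2(1,1)=1$, the choice $r=\gamma=1$ imposes no rank condition.

A learner knows these parameters and receives independent sequences, of lengths fixed in advance, with $n$ positions in total. It sees every input. Each label is revealed independently with probability $p$. Given $T\ge1$ and $0<\varepsilon\le1$, it must output, with probability at least $2/3$, a CWFST $\hat f$ such that

$$\int_{\mathcal Z^T}|\hat f-f|\le\varepsilon .$$

We do not require $\hat f\ge0$.

We regard $d$ as fixed. The notation $\mathrm{poly}$ stands for a polynomial in $m,|\Sigma|,B,1/\gamma,T,1/\varepsilon$ and $\log k$ that depends only on $d$. The running time of our algorithm counts arithmetic operations and feature evaluations, with exact singular value decompositions.

### 2.3 Some Examples

**Mixture Transitions.** In the mixture model of [14], each input is drawn independently from a fixed law and then selects a mixture of $k$ stochastic transitions. Take this law as $\mu$ and start in a stationary distribution. Then $f\le|\Sigma|^t$ and the input rank is one, so $d=m-1$.

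**Path and Cycle Taggers.** Let $\mathcal X=[0,1)$ with Lebesgue measure, and let $\Sigma=\{\pm1\}$. Divide $\mathcal X$ into $k=rN$ equal cells, each named by an *index* $i\in\{1,\dots,N\}$ and a *color* $c\in\{1,\dots,r\}$. The features span the functions that are constant on cells. Let $g_1,\dots,g_{r-1}$ be orthonormal functions of the color with mean zero, so that

$$\sum_j g_j(c)g_j(c')=r\,\mathbf 1[c=c']-1 .$$

Let $e_0,\dots,e_{m-1}$ be an orthonormal basis of $\mathbb R^m$ with $e_0=\mathbf 1/\sqrt m$, and put $\theta=1/(4m^2)$. For $\beta\in\{\pm1\}^N$, define $f_\beta$ by $\alpha_1=\alpha_\infty=e_0$ and

$$A(a,\sigma)=e_0e_0^\top+\theta\sum_{j=1}^{r-1}g_j(c)\,(e_0e_{d+j}^\top+e_{d+j}e_0^\top)+\theta\sigma S(\beta_i), \tag{2}$$

where $(i,c)$ is the cell of $a$. The *path tagger* and the *cycle tagger* use, respectively,

$$S(b)=\sum_{j=1}^d(e_{j-1}e_j^\top+e_je_{j-1}^\top)+b\,e_de_d^\top,\qquad S(b)=b\Big(e_de_0^\top+\sum_{j=1}^d e_{j-1}e_j^\top\Big).$$

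The last two terms of (2) together have norm at most $\theta(\sqrt{r-1}+2)\le1/(2m)$. So all entries of $A(a,\sigma)$ lie in $[\frac1{2m},\frac3{2m}]$. Also $\bar A=e_0e_0^\top$. Both taggers are therefore stationary hidden Markov models with positive weights that emit on transitions.

Hiding a label deletes the last term of (2), so the input rank is at most $r$. A pair of inputs has density $1+\theta^2\sum_jg_j(c)g_j(c')$. Hence the input rank and $\operatorname{rank}(H_2)$ both equal $r$, and both taggers lie in $\mathcal C(m,r,\theta^2,2)$. For $r=1$ they are instances of the mixture model.

## 3 How Many Labels Are Needed

We first find the number of labels that identifies a tagger. We then derive lower bounds on the sample size, for arbitrary learners and for efficient ones.

### 3.1 Identification

**Lemma 1.** *For the path tagger, $f_\beta(w)$ does not depend on $\beta$ unless $w$ contains $2d+1$ consecutive labeled letters. On $\mathcal Z^{2d+1}$,*

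$$f_\beta(x,y)-f_{\beta'}(x,y)=\theta^{2d+1}\,y_1\cdots y_{2d+1}\,(\beta_i-\beta'_i),$$

*where $i$ is the index of the middle input.*

*Proof.* In the basis $(e_j)$, equation (1) is a sum over closed walks from $e_0$. A walk depends on $\beta$ only if it uses the loop of $S$ at $e_d$. The vertices $e_1,\dots,e_d$ are entered and left only through $S$, so the $d$ steps before the loop and the $d$ steps after it also use $S$. Such steps occur only at labeled letters. There is exactly one such walk of length $2d+1$. □

**Theorem 1.** *Let $1\le r\le m$ and $d=m-r$.*

*(a) If two stationary CWFSTs with at most $m$ states and input rank at least $r$ agree on $\mathcal X^*\mathcal Z^{2d+1}\mathcal X^*$, then they agree on all words.*

*(b) There are two stationary $m$-state CWFSTs, with positive weights and $\operatorname{rank}(H_2)=r$, that no procedure can distinguish by reading all inputs and at most $2d$ adaptively chosen labels per sequence. On every input of length at least $2d+1$, their most probable label sequences differ at every position.*

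*Proof.* (a) Let $(\alpha,A,\omega)$ be the direct sum representation of the difference of the two taggers. It has dimension at most $2m$. Define

$$\mathcal F_j=\operatorname{span}\{\alpha^\top A(uw):u\in\mathcal X^*,\ w\in\mathcal Z^j\}.$$

An unlabeled letter is an average of labeled ones, and $\alpha^\top=\alpha^\top\bar A$. Hence $\mathcal F_0\subseteq\mathcal F_1$. Since $\mathcal F_{j+1}$ is spanned by the spaces $\mathcal F_jA(z)$, the chain is increasing, and it is constant once two consecutive terms agree.

Both $\mathcal F_0$ and $\operatorname{span}\{A(u)\omega:u\in\mathcal X^*\}$ have dimension at least $r$, as one sees by projecting on the first summand. By hypothesis, $\mathcal F_{2d+1}$ annihilates the second space. So $\dim\mathcal F_{2d+1}\le2m-r=r+2d$, and one of the first $2d+1$ inclusions is an equality. Thus every $\mathcal F_j$ lies in $\mathcal F_{2d+1}$ and annihilates $\omega$.

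(b) Take the path taggers $f_+$ and $f_-$ with $\beta\equiv1$ and $\beta\equiv-1$. The density of a transcript is the probability of the procedure's choices times a product of densities of words with at most $2d$ labels. By Lemma 1 it is the same for both taggers.

Fix the input $x$ and group the walks by their steps through $S$. Each remaining stretch contributes its input density, which is positive. So $f_+(x,y)$ is a sum of monomials in $y$ with positive coefficients. These include every $y_ty_{t+1}$ and a monomial of odd degree. The unique maximizer is therefore $y\equiv1$.

A closed walk takes an even number of non-loop steps through $S$. Hence $f_-(x,y)=f_+(x,-y)$, whose unique maximizer is $y\equiv-1$. □

Part (b) separates the two decoding rules compared in [14]. Maximizing the marginal at each position depends only on one-label statistics. Finding the most probable sequence can require statistics with $2d+1$ labels.

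### 3.2 Sample Size

In this subsection and the next, $T=2d+1$ and $\varepsilon=\theta^{2d+1}/5$.

**Theorem 2.** *With the $k=rN$ features of Section 2.3, every learner for $\mathcal C(m,r,\theta^2,2)$ needs*

$$n\ge\Big(\frac{k}{9r}-1\Big)\,p^{-(2d+1)},$$

*whatever its running time and the lengths of its training sequences.*

*Proof.* By the Gilbert–Varshamov bound there are at least $e^{N/8}$ vectors in $\{\pm1\}^N$ at pairwise Hamming distance at least $N/4$. Choose $\beta$ uniformly among them. By Lemma 1 their path taggers are at pairwise $L^1$ distance at least $\theta^{2d+1}/2>2\varepsilon$. So a successful learner identifies $\beta$.

Call position $t$ *central* if the labels at $t-d,\dots,t+d$ are all revealed. After the central labels are erased, no $2d+1$ consecutive labels remain. By Lemma 1, the inputs, the set of revealed positions and the non-central revealed labels are jointly independent of $\beta$.

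Each central label is one bit, and their expected number is at most $np^{2d+1}$. This bounds the mutual information between $\beta$ and the data. Fano's inequality gives

$$np^{2d+1}+1\ge\tfrac23\log_2e^{N/8}\ge N/9 .\qquad\square$$

Additional unlabeled sequences do not change this bound, since they are independent of $\beta$.

### 3.3 Efficient Learners

A *noisy $(d+1)$-XOR sample* consists of independent uniform indices $i_0,\dots,i_d\in\{1,\dots,N\}$ and a sign. In the planted case, the sign equals $\prod_t\beta_{i_t}$ with probability $3/4$, for a hidden uniform $\beta$. In the null case it is uniform.

The noisy XOR conjecture (see [1, 6]) concerns fixed $d\ge2$ and $\lambda>0$. It says that no polynomial-time test distinguishes the two cases with constant advantage from $O(N^{(d+1)/2-\lambda})$ samples.

**Theorem 3.** *Fix $m$ and $r$ with $d\ge2$, and let $p\ge k^{-O(1)}$. Under the noisy XOR conjecture, no polynomial-time learner for $\mathcal C(m,r,\theta^2,2)$ has $n=O(k^{-\lambda}(\sqrt k/p)^{d+1})$ for a fixed $\lambda>0$.*

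*Proof.* We simulate the cycle tagger from XOR samples. Its closed walks consist of rests at $e_0$, color excursions of length $2$, and turns around the cycle of length $d+1$. Hence

$$f_\beta=\sum_{\mathcal I}\prod_{I\in\mathcal I}q_{|I|}\,(\rho_I-1),$$

where $\mathcal I$ ranges over families of disjoint intervals of these two lengths. For short intervals, $q_2=\theta^2$ and $\rho_I=r\,\mathbf 1[\text{the two colors agree}]$. For long intervals, $q_{d+1}=2\theta^{d+1}$ and $\rho_I=1+\frac12\prod_{t\in I}y_t\beta_{i_t}$. Each $\rho_I$ is a probability density.

Expanding the factors $\rho_I-1$ gives

$$f_\beta=\sum_{\mathcal I}\Big(\prod_{I\in\mathcal I}q_{|I|}\prod_{J}Z_{|J|}\Big)\prod_{I\in\mathcal I}\rho_I. \tag{3}$$

Here $J$ ranges over the maximal uncovered intervals, and

$$Z_t=Z_{t-1}-q_2Z_{t-2}-q_{d+1}Z_{t-d-1},$$

with $Z_0=1$ and $Z_t=0$ for $t<0$. Since $2q_2+2^dq_{d+1}\le\frac12$, induction gives $Z_t\ge Z_{t-1}/2>0$ for $t\ge1$. Integrating (3) shows that its weights sum to one. They do not depend on $\beta$, and $\mathcal I$ can be sampled from them by dynamic programming.

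Draw $\mathcal I$ and the set of revealed positions, and fill in the sequence as follows.

- On a short interval, draw equal colors.
- On a long interval with all labels revealed, take the indices from one XOR sample, and draw uniform labels whose product is its sign.
- Draw everything else uniformly. This is correct on the other long intervals, because hiding any label turns $\rho_I$ into $1$.

Planted samples produce $f_\beta$. Null samples produce the known tagger $f_0$ obtained by setting $\beta=0$. The expected number of samples used is at most $np^{d+1}$. We answer "null" if it exceeds $20np^{d+1}$, or if the learner gives no hypothesis within its time bound.

Given the hypothesis $\hat f$, let $\mathcal E=\{\hat f>f_0\}\subseteq\mathcal Z^T$. On the symmetric difference of $\mathcal E$ and $\{f_\beta>f_0\}$ we have $|f_\beta-f_0|\le|f_\beta-\hat f|$. Also $\int|f_\beta-f_0|\ge\theta^{d+1}$, as the first $d+1$ positions show. So if learning succeeds,

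$$\int_{\mathcal E}(f_\beta-f_0)\ge\theta^{d+1}/2-\varepsilon\ge\theta^{d+1}/4 .$$

Compare the frequency of $\mathcal E$ in fresh, fully labeled simulated sequences with its frequency under $f_0$. In the null case the two laws coincide. A constant number of sequences detects the gap with error at most $1/20$. This test has advantage at least $1/2$ and uses $O(np^{d+1}+1)$ XOR samples. □

## 4 Spectral Learning with Deficient Rank

We now match these bounds. Fix $f\in\mathcal C(m,r,\gamma,B)$, and put $L=2d+3$ and $\Lambda=B^L$. The *window density* is the restriction of $f$ to $\mathcal X\times\mathcal Z^{2d+1}\times\mathcal X$. We first show that an estimate of it yields an accurate tagger. We then show how to estimate it efficiently.

### 4.1 From a Window to a Tagger

Let $\mathcal B=\operatorname{span}\{A(w)\alpha_\infty:w\in\mathcal Z^*\}$. For $v\in\mathcal B$ define

$$\ell_t(v)=\int_{\mathcal Z^t}|\alpha_1^\top A(u)v|\,du,\qquad \ell_t^*(v)=\int_{\mathcal X\times\mathcal Z^t}|\alpha_1^\top A(u)v|\,du .$$

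Stationarity and the triangle inequality give $\ell_t\le\ell_t^*\le\ell_{t+1}$. The limit $\ell=\lim_t\ell_t$ is a finite seminorm on $\mathcal B$, because $\ell(A(w)\alpha_\infty)=f(w)$. Moreover $\int\ell_t(A(z)v)\,dz=\ell_{t+1}(v)$, and likewise for $\ell^*_t$. By monotone convergence, $\int\ell(A(z)v)\,dz=\ell(v)$.

The next lemma says that a vector which is nearly invisible to pasts with $d$ labels is nearly invisible to long pasts.

**Lemma 2.** *For all $v\in\mathcal B$, $t\ge0$ and $0<\eta\le1$,*

$$\ell_t(v)\le 8mB^3\gamma^{-2}(3/\eta)^d\,\ell_d^*(v)+2t\eta\,\ell(v).$$

*Proof.* We construct subspaces $W_i\subseteq\mathcal B\cap\ker\alpha_1^\top$ with $\dim W_i\le d-i$. Their distance functions $\Delta_i(v)=\min_{w\in W_i}\ell(v-w)$ will satisfy

$$\Delta_i\le c_i\,\ell_i^*,\qquad c_i=4mB^3\gamma^{-2}(3/\eta)^i. \tag{4}$$

*The first subspace.* The kernel $f(aa')-f(a)f(a')$ on $\mathcal X^2$ is a rank-one perturbation of $H_2$. Its top $r-1$ singular values $s_j$ are therefore at least $\gamma$. Let $h_j,h_j'$ be the corresponding left and right singular functions. The kernel is bounded by $B^2$, so $|h_j|\le B^2/\gamma$. Define

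$$\lambda_j(v)=\int h_j(a)\,\alpha_1^\top A(a)v\,da,\qquad v_j=\frac1{s_j}\int h_j'(a)\big(A(a)\alpha_\infty-f(a)\alpha_\infty\big)\,da .$$

Then $\lambda_i(v_j)=\mathbf 1[i=j]$ and $\alpha_1^\top v_j=0$. Also $|\lambda_j|\le(B^2/\gamma)\ell_0^*$ and $\ell(v_j)\le2B/\gamma$.

Let $W_0$ be the common kernel in $\mathcal B$ of $\alpha_1^\top,\lambda_1,\dots,\lambda_{r-1}$. These functionals are independent, so $\dim W_0\le d$. Given $v$, put $v'=v-(\alpha_1^\top v)\alpha_\infty$. Then $|\alpha_1^\top v|\le\ell_0^*(v)$, $\ell_0^*(v')\le2\ell_0^*(v)$, and $v'-\sum_j\lambda_j(v')v_j\in W_0$. This proves (4) for $i=0$.

*The inductive step.* The seminorm $P(v)=\int\Delta_i(A(z)v)\,dz$ satisfies $P\le\ell$ and $P\le c_i\ell^*_{i+1}$. If $P\le\eta\ell$ on $W_i$, we stop.

Otherwise choose $w\in W_i$ with $\ell(w)=1$ and $P(w)>\eta$. By the Hahn–Banach theorem there is a functional $\lambda$ with $|\lambda|\le P$ and $\lambda(w)=P(w)$. Let $W_{i+1}=W_i\cap\ker\lambda$. If $v'\in W_i$ is nearest to $v$, then $|\lambda(v')|\le P(v)+\Delta_i(v)$, and $v'-w\lambda(v')/\lambda(w)\in W_{i+1}$. Hence

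$$\Delta_{i+1}\le\Delta_i+(P+\Delta_i)/\eta\le c_{i+1}\ell^*_{i+1}.$$

The dimension drops at each step, so we stop at some $i\le d$.

*Long pasts.* Let $\epsilon_t\le1$ be the least nonnegative constant with $\ell_t\le\epsilon_t\ell$ on the final $W_i$. Then $\epsilon_0=0$. Comparing any $v\in\mathcal B$ with its nearest point in $W_i$ gives

$$\ell_t(v)\le2\Delta_i(v)+\epsilon_t\ell(v). \tag{5}$$

Apply (5) to $A(z)w$ with $w\in W_i$, and integrate over $z$. This gives $\epsilon_{t+1}\le\epsilon_t+2\eta$. Now (4) and (5) prove the lemma. □

**Lemma 3.** *There is $\xi=1/\mathrm{poly}$ with the following property. From any multilinear estimate of the window density with $L^2$ error at most $\xi$, one can compute in polynomial time a CWFST $\hat f$ with at most $m$ states and $\int_{\mathcal Z^T}|\hat f-f|\le\varepsilon$.*

*Proof.* For $0\le j\le d+1$, let $G_j(u,v)=f(uv)$, with pasts $u\in\mathcal P=\mathcal X\times\mathcal Z^d$ and futures $v\in\mathcal Z^j\times\mathcal X$. Then $G_{d+1}$ is the window density. We obtain $G_j$ from $G_{j+1}$ by integrating out the last input and the last label, which is right multiplication by an isometry.

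Applying the same operations to the estimate gives $\hat G_j$ with $\|\hat G_j-G_j\|_F\le\xi$. We have $\operatorname{rank}G_j\le m$ and $\|G_j\|_F\le\Lambda$. Since $H_2$ is a compression of $G_0$, also $s_r(G_0)\ge\gamma$.

*The construction.* For a large constant $C$ depending on $d$, set

$$\tau_0=\frac\gamma2,\qquad\tau_{j+1}=\Big(\frac{\varepsilon\tau_j}{CmT\Lambda}\Big)^{4d+5},\qquad\xi=\frac{\tau_{d+1}}2 .$$

Take the least $j$ with $s_{r+j+1}(\hat G_{j+1})<\tau_{j+1}$. It exists and is at most $d$, because $s_{m+1}(\hat G_{d+1})\le\xi$. Write $m'=r+j$, $\tau=\tau_j$ and $\tau'=\tau_{j+1}$. Then

$$s_{m'}(\hat G_j)\ge\tau,\qquad s_{m'+1}(\hat G_{j+1})<\tau'.$$

Let $V$ be the row of the top $m'$ right singular functions of $\hat G_j$. Define

$$F=\hat G_jV,\qquad F_z(u)=\int\hat G_{j+1}(u,zv)V(v)\,dv,\qquad \hat g(u)=\int\hat G_j(u,v)\,dv,$$

and output

$$\hat\alpha_1^\top=\int F(u)\,du,\qquad\hat A(z)=F^+F_z,\qquad\hat\alpha_\infty=F^+\hat g. \tag{6}$$

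For each label, $\hat A$ is linear in the features, so this is a CWFST.

For the analysis, put $Q=m\Lambda/\tau$, and let constants in $O(\cdot)$ depend only on $d$. The matrix $Y=\int A(v)\alpha_\infty V(v)\,dv$ has columns in $\mathcal B$, each of seminorm $\ell$ at most $\Lambda$. Define the residuals

$$R_z=A(z)Y-Y\hat A(z),\qquad R=\alpha_\infty-Y\hat\alpha_\infty .$$

For a seminorm $P$, write $\operatorname{res}(P)=P(R)+\sum_i\int P(R_z^{(i)})\,dz$, where $R_z^{(i)}$ is the $i$th column. Both $\|\hat\alpha_\infty\|$ and $(\int\|\hat A(z)\|_F^2\,dz)^{1/2}$ are at most $2\Lambda/\tau$. Hence $\operatorname{res}(\ell)=O(Q^2)$.

*Residuals on short pasts.* Let $\Pi=FF^+$, and let $\Pi'$ project on the top $m'$ left singular functions of $\hat G_{j+1}$. We have $\|(I-\Pi')\hat G_j\|\le\tau'$ and $\Pi=\hat G_jVF^+$. Thus $\|(I-\Pi')\Pi\|\le\tau'/\tau$. The two projections have equal rank, so also $\|(I-\Pi)\Pi'\|\le\tau'/\tau$. It follows that

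$$\|(I-\Pi)\hat G_{j+1}\|\le3\Lambda\tau'/\tau .$$

Since $\hat G_{j+1}$ is within $\xi$ of rank $m$, the corresponding Frobenius norm is $O(\sqrt m\Lambda\tau'/\tau)$. This bounds the $L^2$ norms of $F_z-F\hat A(z)$ on $\mathcal P\times\mathcal Z$ and of $\hat g-F\hat\alpha_\infty$ on $\mathcal P$.

Replacing $F$, $F_z$ and $\hat g$ by their exact counterparts changes these norms by $O(\Lambda\xi/\tau)$. It turns the two functions into $\alpha_1^\top A(u)R_z$ and $\alpha_1^\top A(u)R$. By Cauchy–Schwarz, $\operatorname{res}(\ell_d^*)=O(Q\tau')$.

*Residuals on long pasts.* Lemma 2 now gives

$$\kappa:=\operatorname{res}(\ell_{T+d+1})=O(Q^3\eta^{-d}\tau'+T\eta Q^2).$$

Take $\eta=\varepsilon/(C'T^2Q^4)$. Choosing first $C'$ and then $C$ large enough makes $\kappa\le\varepsilon/(18TQ^2)$.

*Accumulated error.* Put $b(u)=\alpha_1^\top A(u)Y$. For $w\in\mathcal Z^t$, telescoping gives

$$A(w)\alpha_\infty-Y\hat A(w)\hat\alpha_\infty=A(w)R+\sum_{i=1}^tA(w_{<i})R_{w_i}\hat A(w_{>i})\hat\alpha_\infty .$$

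Let $\Theta_t$ be the largest $L^1(\mathcal Z^{t'})$ norm of a coordinate of $\hat A(w)\hat\alpha_\infty$ over $t'\le t$, and let $\Theta_{-1}=0$. For $t\le T$ we obtain

$$\int\big|f(uw)-b(u)\hat A(w)\hat\alpha_\infty\big|\le\kappa(1+t\Theta_{t-1}). \tag{7}$$

This holds both when $u$ is empty and when $u$ is also integrated over $\mathcal P$.

On $\mathcal P$ we have $b=G_jV$. Its least singular value is at least $\tau/2$, and $\|b(u)\|\le\Lambda$. So the vector $b^\sharp(u)=(\int b^\top b)^{-1}b(u)^\top$ has coordinates bounded by $4Q^2$, and $\int b^\sharp b=I$. Writing $\hat A(w)\hat\alpha_\infty=\int b^\sharp(u)\,b(u)\hat A(w)\hat\alpha_\infty\,du$ and using (7) gives

$$\Theta_t\le4Q^2\big(1+\kappa(1+t\Theta_{t-1})\big).$$

By induction, $\Theta_t\le8Q^2$ for all $t\le T$. The right side of (7) is then at most $\varepsilon/2$.

Finally, the value of $b$ at the empty word is $\int_{\mathcal P}b$, which is within $\xi$ of $\hat\alpha_1^\top$. Replacing it by $\hat\alpha_1^\top$ adds an error of at most $8\sqrt m\,Q^2\xi\le\varepsilon/2$. □

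### 4.2 Moments with Few Labels

The window density is a tensor of order $2d+3$, so estimating it entry by entry is too expensive. We will instead find the few feature directions on which it depends.

Let $K=k|\Sigma|$. Let $\psi(z)\in\mathbb R^K$ list the products of the features with an orthonormal basis of functions on $\Sigma$ that contains the constant. The entries of $A(z)$ are linear in $\psi(z)$. Let $E\subseteq\mathbb R^K$ be the subspace of coordinates that depend only on the input. Define

$$M_t=\mathbb E[\psi(z_1)\otimes\cdots\otimes\psi(z_t)] .$$

We use three facts about these tensors.

- We have $\|M_t\|_F^2=\int_{\mathcal Z^t}f^2\le B^t$, so $\|M_t\|_F\le\Lambda$ for $t\le2L$.
- For tensors $X,Y$ of any orders, let $M(X,Y)$ be the inner product of $X\otimes Y$ with the appropriate $M_t$. By (1), every matrix $(M(X_i,Y_j))_{i,j}$ has rank at most $m$.
- Flattening $M_t$ along a single position gives rank at most $m^2$. Indeed, its columns lie in the span of the coefficient vectors of the entries of $A(\cdot)$.

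Suppose that we have found subspaces $U_0\subseteq E$ and $U_1\subseteq E^\perp$, and put $U=U_0\oplus U_1$. They split $\mathbb R^K$ into four orthogonal parts:

$$U_0,\qquad E\cap U_0^\perp,\qquad U_1,\qquad E^\perp\cap U_1^\perp .$$

A *pattern* $\pi$ of length $t\le L$ assigns a part to each position. Let $M_\pi$ be the projection of $M_t$ on the tensor product of these parts. A position is *labeled* if it is assigned one of the last two parts, and *new* if it is assigned the second or the fourth. A pattern is new if it has a new position.

For a new pattern, let $h$ be the distance between its first and last new positions. Let $j^-$ and $j^+$ count the labeled positions before the first and after the last of these. The pattern is *cheap* if

$$h+\max(j^-,j^+)\le d, \tag{8}$$

or if it has length two and no labeled position.

A pattern satisfying (8) has at most $h+1$ new positions and at most $2d+1-h$ labeled ones. A cheap pattern therefore never needs the largest number of new directions and the largest number of labels at once, unless $d=0$. The next lemma shows that it is enough to examine cheap patterns.

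**Lemma 4.** *Let $\delta\le\gamma/6$ and $\Gamma=4m^2\Lambda^2/\gamma$. If $\|M_\pi\|_F\le\delta$ for every cheap pattern, then every new pattern satisfies*

$$\|M_\pi\|_F\le\Gamma^2\,\delta^{(d+2)^{-3L}} .$$

*Proof.* The three new unlabeled patterns of length two are cheap. So the compression of $H_2$ to $U_0$ has $r$ singular values that are at least $\gamma-3\delta\ge\gamma/2$. Let $X_1,\dots,X_r$ and $Y_1,\dots,Y_r$ in $U_0$ be the corresponding singular vectors.

Define the *size* of a pattern as its length, plus its number of labeled positions, plus its number of new positions. Sizes are at most $3L$. Let $\pi$ be new and not cheap, with $M_\pi\ne0$. Let $a$ be the largest value of $\|M_{\pi'}\|_F$ over new patterns $\pi'$ of smaller size. We claim that

$$\|M_\pi\|_F\le\Gamma a^{1/(d+2)}. \tag{9}$$

By reversing all words if necessary, assume $h+j^-\ge d+1$. Consider the $h$ cuts between the first and last new positions. Consider also the cut just after each labeled position that precedes the first new one. Select $d+1$ of these cuts, and number them $r+1,\dots,m+1$ from left to right. At each of them, the prefix contains a labeled or new position, and the suffix contains a new position.

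The flattening of $M_\pi$ at cut $i$ has rank at most $m$. So there are unit tensors $X_i$ and $Y_i$, following the prefix and suffix patterns, with

$$M(X_i,Y_i)\ge g:=\|M_\pi\|_F/\sqrt m .$$

The matrix $\mathcal M=(M(X_i,Y_j))_{i,j\le m+1}$ is singular, and its entries are at most $\Lambda$ in absolute value. Consider an entry with $i<j$.

- If $j\le r$, the entry is zero.
- If $i\le r<j$, its pattern replaces a prefix of $\pi$ of size at least two by a position of size one.
- If $r<i$, its pattern deletes the positions of $\pi$ between two cuts.

In the last two cases the pattern is new, no longer than $\pi$, and of smaller size. So the strictly upper triangular part of $\mathcal M$ has norm at most $(m+1)a$.

Let $\mathcal D$ and $\mathcal L$ be the diagonal and strictly lower triangular parts of $\mathcal M$. The diagonal entries are at least $g_0=\min(g,\gamma/2)$. The leading $r\times r$ block of $\mathcal L$ vanishes, so $(\mathcal D^{-1}\mathcal L)^{d+2}=0$. With $x=(m+1)\Lambda/g_0\ge2$, the Neumann series gives

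$$\|(\mathcal D+\mathcal L)^{-1}\|\le2x^{d+1}/g_0 .$$

Since $\mathcal M$ is singular, $1\le(m+1)a\cdot2x^{d+1}/g_0\le ax^{d+2}$. Hence $g_0\le(m+1)\Lambda a^{1/(d+2)}$. As $g\le\Lambda$, we also have $g\le2\Lambda g_0/\gamma$. This proves (9).

By induction on $s$, every new pattern of size at most $s$ has norm at most $\Gamma^2\delta^{(d+2)^{-s}}$. □

To examine a cheap pattern we use a sample-splitting estimator of a kind familiar from tensor estimation [3, 4]. We prove the version we need, since our features may be unbounded.

**Lemma 5.** *Let $(u,v)$ be random in $\mathbb R^K\times\mathbb R^D$, with $K\le D$. Suppose its law has density at most $\Lambda$ with respect to a law under which $u$ and $v$ are independent and have second moment matrices $\preceq I$. Let $X=\mathbb E[uv^\top]$. Then $XX^\top$ can be estimated in polynomial time, with expected operator norm error at most $\zeta$, from $\sqrt{KD}$ times a polynomial in $\Lambda,1/\zeta,\log D$ samples.*

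*Proof.* We use the following consequence of [18, Theorem I]. For independent copies $Z_1,\dots,Z_n$ of a random $d_1\times d_2$ matrix $Z$, and an absolute constant $C_0$,

$$\mathbb E\Big\|\frac1n\sum_iZ_i-\mathbb EZ\Big\|^2\le C_0\log^2(d_1+d_2)\left(\frac{\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|)}n+\frac{\mathbb E\max_i\|Z_i\|^2}{n^2}\right). \tag{10}$$

Replace a sample by zero unless $\|u\|^2\le\kappa K$ and $\|v\|^2\le\kappa D$. Let $\bar X$ be the resulting mean of $uv^\top$. Under the reference law, the discarded event has probability at most $2/\kappa$, and $\mathbb E(u^\top Yv)^2\le\|Y\|_F^2$ for every $Y$. By Cauchy–Schwarz,

$$\|X\|_F,\ \|\bar X\|_F\le\Lambda,\qquad\|X-\bar X\|_F\le\Lambda\sqrt{2/\kappa}.$$

With $\kappa=32\Lambda^4/\zeta^2$, truncation changes $XX^\top$ by at most $\zeta/2$.

Let $\hat X$ and $\hat X'$ be averages of $uv^\top$ over two independent truncated samples of size $n\ge\sqrt{KD}$. Our estimate is $\hat X\hat X'^\top$. Below, $\lesssim$ hides polynomial factors in $\kappa$, $\Lambda$ and $\log(2nD)$. For a fixed matrix $Y$ with at most $D$ rows, (10) applied to $u(Yv)^\top$ gives

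$$\mathbb E\|(\hat X-\bar X)Y^\top\|^2\lesssim\frac{\|Y\|_F^2+K\|Y\|^2}n+\frac K{n^2}\,\mathbb E\max_i\|Yv_i\|^2. \tag{11}$$

The same bound holds for $\hat X'$. Taking $Y=I$ and then $Y=\bar X$ yields

$$\mathbb E\|\hat X'\|^2\lesssim1+\frac Dn,\qquad\mathbb E\|(\hat X'-\bar X)\bar X^\top\|^2\lesssim\frac Kn+\frac{KD}{n^2}.$$

Next condition on the vectors $v_1,\dots,v_n$ of the first sample. Apply (10), over the second sample, to the block diagonal matrix with blocks $u'\langle v',v_i\rangle$. Its mean has squared norm $\lesssim D$, its second moments have norm $\lesssim KD$, and its own squared norm is $\lesssim KD^2$. Thus

$$\mathbb E\max_i\|\hat X'v_i\|^2\lesssim D+\frac{KD}n+\frac{KD^2}{n^2}\lesssim D .$$

Now condition on the second sample and use (11) with $Y=\hat X'$. Since $\|\hat X'\|_F^2\le K\|\hat X'\|^2$, we get

$$\mathbb E\|(\hat X-\bar X)\hat X'^\top\|^2\lesssim \frac Kn+\frac{KD}{n^2}.$$

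Together these bounds give $\mathbb E\|\hat X\hat X'^\top-\bar X\bar X^\top\|^2\lesssim\sqrt{KD}/n$, which proves the lemma. □

### 4.3 Spectral Algorithm

Take $\xi$ from Lemma 3. Choose $\delta=1/\mathrm{poly}$ with $\delta\le\gamma/6$ so that the bound in Lemma 4 is at most $4^{-L}\xi/2$. Put $\delta_0=\delta/m$. For a cheap pattern $\pi$, let $X_\pi$ be the flattening of $M_\pi$ along its first new position.

The algorithm starts with $U=\{0\}$.

1. For each cheap pattern, estimate $X_\pi X_\pi^\top$ within $\delta_0^2/4$ by Lemma 5, and symmetrize the estimate. Use fresh sequences in which the labeled positions of $\pi$ are revealed.
2. If some estimate, restricted to the part at that first new position, has an eigenvalue above $\delta_0^2/2$, add one corresponding unit eigenvector to $U_0$ or $U_1$. Then return to step 1.
3. Estimate the projection of $M_L$ on $U_0\otimes U^{\otimes(2d+1)}\otimes U_0$ by an empirical mean. Use fresh sequences whose middle $2d+1$ labels are revealed.
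4. Treat this tensor as an estimate of the window density, and output the tagger (6).

**Theorem 4.** *Fix $d=m-r$. With orthonormal features as in Section 2.1, the class $\mathcal C(m,r,\gamma,B)$ can be learned from sequences of length $2d+3$:*

*(a) with $n=k\,p^{-(2d+1)}\cdot\mathrm{poly}$, if running time is unrestricted;*

*(b) with $n=\big(k\,p^{-(2d+1)}+(\sqrt k/p)^{d+1}\big)\cdot\mathrm{poly}$, in time polynomial in this $n$.*

*Proof.* Labels are revealed independently of the data. Waiting for $j$ specified labels therefore takes $p^{-j}$ sequences in expectation and does not bias the sample. By Markov's inequality, it suffices to bound the expected total number of sequences.

(a) A window density has norm at most $\Lambda$, and rank at most $m^2$ along each position. It is thus described by $L$ matrices with at most $m^2$ orthonormal columns and a core with at most $m^{2L}$ entries. Discretizing these shows that, for any radius $1/\mathrm{poly}$, the window densities of the class have an $L^2$ cover of size $\exp(K\cdot\mathrm{poly})$. Doubling the radius, we may take the cover inside the class.

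Among $J$ densities, the minimum distance estimate [5, Chapters 6–7] from $n'$ samples has expected $L^1$ error at most three times the best error plus $O(\sqrt{\log(2J)/n'})$. Our densities lie in $[0,\Lambda]$, so squared $L^2$ error is at most $\Lambda$ times $L^1$ error. Hence $n'=K\cdot\mathrm{poly}$ labeled windows give $L^2$ error at most $\xi$ with probability $9/10$. Now apply Lemma 3.

(b) Suppose that all estimates in step 1 are accurate. Each added vector $w$ then satisfies $\|w^\top X_\pi\|^2\ge\delta_0^2/4$. The same holds for the corresponding flattening of the unprojected tensor $M_t$. The added vectors are orthonormal, and there are at most $L^2$ such flattenings, each of Frobenius norm at most $\Lambda$. Hence

$$\dim U\le\bar u:=\lceil4L^2\Lambda^2/\delta_0^2\rceil=\mathrm{poly}.$$

We abort if this bound is exceeded. There are at most $4^{L+1}(\bar u+1)$ estimates. With $\zeta=1/\mathrm{poly}$ in Lemma 5, Markov's inequality and a union bound make all of them accurate with probability $9/10$.

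When the loop ends, every cheap pattern has $\|X_\pi\|\le\delta_0$. Since $X_\pi$ has rank at most $m^2$, this gives $\|M_\pi\|_F\le\delta$. The window density differs from the projection in step 3 by at most $4^L$ new patterns. By Lemma 4 the difference has norm at most $\xi/2$.

An empirical mean of $n'$ windows in step 3 has expected squared error at most $\Lambda\bar u^L/n'$. So $\mathrm{poly}$ windows give error at most $\xi/2$ with probability $9/10$. Lemma 3 then proves correctness.

It remains to count the sequences in step 1. In Lemma 5, take $u$ to be the projected feature vector at the first new position, and $v$ the tensor product of the others. Under the reference measure these are independent and have orthonormal coordinates. For a pattern satisfying (8), we may pad them with zeros to dimensions $K$ and $D=K^{\max(h,1)}\bar u^L$. Up to a factor $\mathrm{poly}$, the pattern costs

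$$K^{\max(1,(h+1)/2)}\,p^{-(2d+1-h)}$$

sequences. For $h=0$ this is $Kp^{-(2d+1)}$. For $1\le h\le d$ it is a geometric progression in $h$, so it is at most the larger of its end values $Kp^{-2d}$ and $(\sqrt K/p)^{d+1}$. The unlabeled patterns of length two cost $K\cdot\mathrm{poly}$. □

Comparing the two terms of Theorem 4(b) with Theorems 2 and 3 gives the following.

**Corollary 1.** *Fix $m$ and $r$, and take the class, features and accuracy of Section 3.2.*

- *If $d\le1$ or $p\le k^{-(d-1)/(2d)}$, the spectral algorithm is optimal among all learners up to a factor polylogarithmic in $k$.*
- *If $d\ge2$ and $p=k^{-a}$ for a fixed $0\le a<(d-1)/(2d)$, then under the noisy XOR conjecture polynomial-time learners need polynomially more data than unrestricted ones.*

## 5 Related Work

The closest work is [14], which builds on the transducer algorithm of Balle, Quattoni and Carreras [2] and the HMM algorithm of Hsu, Kakade and Zhang [8]. For $d=0$, equation (6) is the construction of [14] in whitened coordinates. Theorems 2 and 4 then confirm, under our assumptions and up to logarithms, the linear dependence on $k$ anticipated there.

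Longer pasts and futures are a standard remedy for deficient rank [17]. They are analyzed for generic HMMs in [9] and used for automata with continuous inputs in [13]. These approaches need a Hankel block that attains the full rank, and their stability depends on its conditioning. Our bounds involve only $s_r(H_2)$, and they count labels separately from inputs. We know of no earlier bounds on annotation in terms of the missing rank.

The chain of subspaces in Theorem 1(a) adapts the classical equivalence argument for functions of Markov chains and probabilistic automata [7, 12]. Lemma 2 is a quantitative form of it. Telescoping the errors of learned operators, as in Lemma 3, follows [8].

Encoding parities in HMMs goes back at least to Mossel and Roch [11]. Sharan, Kakade, Liang and Valiant [15] assume the hardness of refuting random constraint satisfaction problems. They show that efficient prediction with error $\varepsilon$, for $m$-state HMMs over $k$ symbols, needs $k^{\Omega(\log m/\varepsilon)}$ observations. Theorem 3 belongs to this line. It adds the exact dependence on the missing rank and the annotation rate. The interval distribution in (3) is an instance of Shearer's construction [16]. Sample bounds linear in the alphabet size were proved for well-conditioned two-state HMMs in [10].

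Steps 1 and 2 of our algorithm follow the strategy that Damian, Lee and Bruna [4] use for Gaussian multi-index models: grow a subspace using unfolded moment tensors. The square-root sample threshold also appears in tensor completion [3]. The ingredient specific to taggers is Lemma 4, which shows that new directions and labels draw on the same budget of $d$ states.

## 6 Conclusions

For stationary taggers, the one-label statistics of [14] suffice in the worst case only at full rank. Each missing dimension adds two labels per sequence. Under the assumptions of Section 2.2, it also multiplies the sample complexity by $p^{-2}$. A spectral algorithm attains this rate, up to factors polynomial in $\log k$ and the other parameters, when annotation is sparse. When annotation is dense and $d\ge2$, it pays a further cost that the noisy XOR conjecture makes unavoidable.

The degree of our polynomial in $m,|\Sigma|,B,1/\gamma,T$ and $1/\varepsilon$ grows rapidly with $d$. We have not optimized it, and finding its correct growth remains open.
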